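\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\N{\mathbb N}
\def\g{\mathfrak g}
\def\n{\mathfrak n}
\def\fl{\mathfrak l}
\def\cH{\mathcal H}
\def\cQ{\mathcal Q}
\def\cX{\mathcal X}
\def\cB{\mathcal B}
\def\f{\varphi}
\def\ad{\operatorname{ad}}
\def\Ad{\operatorname{Ad}}
\def\Id{\operatorname{Id}}
\def\sgn{\operatorname{sgn}}
\def\SL{\operatorname{SL}}
\def\SO{\operatorname{SO}}

\title{Analytic integrals of sub-Riemannian geodesic flows\\ on nil-manifolds and other homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
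\maketitle

\begin{abstract}
We study first integrals of the normal geodesic flow of a left-invariant bracket-generating sub-Riemannian (possibly Riemannian) structure on a quotient $M=\Gamma\backslash G$ of a connected Lie group by a lattice. For the Heisenberg 3D nil-manifold, Glutsyuk and Sachkov proved that every analytic integral on a nonzero level $\Sigma$ of the Hamiltonian is a function of the Casimir.

First we prove that every analytic, meromorphic or quasianalytic integral on $\Sigma$ is left-invariant if $G$ is nilpotent of any step, completely solvable, or semisimple without compact factors. For an arbitrary $G$ such an integral is invariant under an explicit normal subgroup, and full left-invariance may fail. Then we bound the number of independent commuting integrals that are tame in the sense of o-minimal geometry; for a non-Abelian nilpotent $G$ they never suffice for Liouville integrability. Finally, for simply connected non-Abelian nilpotent groups with one-dimensional center, we show that all integrals of a Denjoy--Carleman class are left-invariant if and only if the class is quasianalytic.
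\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A left-invariant sub-Riemannian structure on a connected Lie group $G$ descends to the quotient $M=\Gamma\backslash G$ by any lattice $\Gamma$. Each integral of the Euler equation on the dual $\g^*$ of the Lie algebra gives a left-invariant integral of the normal geodesic flow of $M$. Are there any other analytic integrals? Glutsyuk and Sachkov \cite[Theorem 7.5]{GS} answered this for the Heisenberg 3D nil-manifold. There the flow on a nonzero level $\Sigma$ of the Hamiltonian is analytically integrable off a hypersurface, but all integrals that are analytic on the whole of $\Sigma$ are left-invariant.

We prove the latter conclusion for every left-invariant bracket-generating structure, in every dimension, when $G$ is nilpotent, completely solvable, or semisimple without compact factors. The integral may be meromorphic or quasianalytic, and nothing is assumed about the Euler equation. We also obtain a partial invariance theorem for all connected Lie groups. For a family of nil-manifolds that includes the Heisenberg one, we show that quasianalyticity is the exact threshold among Denjoy--Carleman classes.

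The paper is organized as follows. Section \ref{sec:ex} recalls the Heisenberg example. In Sec.~\ref{sec:SR} we fix notation and define the classes of integrals. The three main theorems are stated in Sec.~\ref{sec:main}. In Sec.~\ref{sec:rank} we attach to an integral a family of vectors in $L^2(M)$, which we call rank functions. We study this family along long geodesics in Sec.~\ref{sec:general}, which gives the result for arbitrary groups, and near geodesics-lines in Sec.~\ref{sec:solv}, which gives the result for solvable groups. In Sec.~\ref{sec:inv} we bound the number of integrals in involution. Section \ref{sec:sharp} shows that the restrictions on the regularity and on the group are needed.

Let us comment on related research. Taimanov proved that a closed Riemannian manifold with an analytically integrable geodesic flow has a virtually Abelian fundamental group \cite{T87}, and extended this to integrals definable in o-minimal structures \cite{T02}. For Riemannian metrics on non-toral nil-manifolds his results already exclude Liouville integrability with such integrals, but they do not describe individual integrals. They also use compactness of $\Sigma$, which fails in the sub-Riemannian case; see the discussion in \cite{T97, Kr}. Kruglikov \cite{Kr} obtained a sub-Riemannian obstruction under an additional hypothesis of geometric simplicity.

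Smooth integrability is possible on many of the manifolds considered here. See Butler \cite{B99, B00, B03}, Bolsinov and Taimanov \cite{BT}, Kocsard, Ovando and Reggiani \cite{KOR}, and, for sub-Riemannian structures, \cite{Kr}. Our construction in Subsection \ref{sub:nonqa} is a refinement of Butler's. Bolsinov, Veselov and Ye \cite{BVY} studied naturally reductive metrics on quotients of $\operatorname{PSL}(2,\R)$ and found an open region with no additional smooth integral. We know of no earlier description of all analytic integrals that covers arbitrary left-invariant structures on nil-manifolds of arbitrary step.

\section{Motivating example}\label{sec:ex}

Let $G$ be the group of unipotent upper triangular $3\times3$ matrices, with entries $a,b$ next to the diagonal and $c$ in the corner, and let $\Gamma$ consist of the integer matrices. Take the orthonormal frame $X_1=\partial_a$, $X_2=\partial_b+a\partial_c$, and set $X_3=\partial_c$. Let $h_i$ be the momentum of $X_i$. On $\Sigma=\{h_1^2+h_2^2=1\}$ write $h_1=\cos\theta$, $h_2=\sin\theta$. The flow is
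$$
\dot\theta=h_3,\quad \dot h_3=0,\quad \dot a=\cos\theta,\quad \dot b=\sin\theta,\quad \dot c=a\sin\theta .
$$
By Statement 1) of \cite[Theorem 7.5]{GS}, it is Liouville integrable on $\{h_3\ne0\}$, with the additional integral
\begin{equation}\label{IHeis}
I=\cos 2\pi\left(a-\frac{h_2}{h_3}\right).
\end{equation}
By Statement 5) of that theorem, every analytic integral on $\Sigma$ is a function of $h_3$. Since $\dot\theta=h_3$, this is the same as saying that every such integral is independent of $a,b,c$.

The proof in \cite{GS} shows that the orbits on $\{h_3=p\}$ fill this level more and more densely as $p\to0$. It relies on the fact that the covector $(h_1,h_2,h_3)$ moves along circles. In general no such description is available: the Euler equation has no complete set of algebraic integrals already for the group of unipotent $4\times4$ matrices \cite{MSS}.

We use another feature of the example. For a fixed covector, \eqref{IHeis} is a vector in $L^2(M)$. As $h_3\to0$ with $h_2\neq0$ fixed, this vector rotates infinitely many times. Our proofs rest on the fact that a family of vectors obtained from an analytic function cannot oscillate in this way.

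\section{Sub-Riemannian structures on homogeneous spaces and classes of integrals}\label{sec:SR}

\subsection{The normal Hamiltonian flow}

Throughout the paper $G$ is a connected Lie group of dimension $n\ge2$ with Lie algebra $\g$, and $\Gamma\subset G$ is a lattice. Thus $\Gamma$ is discrete and $M=\Gamma\backslash G$ carries a $G$-invariant probability measure; $M$ need not be compact. The group $G$ acts unitarily on the complex space $L^2(M)$ by
$$
(\rho(g)f)(q)=f(qg),\qquad q\in M.
$$

Let $X_1,\dots,X_r\in\g$ be linearly independent elements that generate $\g$ as a Lie algebra, so that $2\le r\le n$. They form an orthonormal frame of a left-invariant sub-Riemannian structure on $G$. Its distance $d$ induces the usual topology, the closed balls $B_R$ centered at $\Id$ are compact, and any two points are joined by a length minimizer \cite{ABB}. Left-invariance gives $B_R^{-1}=B_R$.

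We identify $T^*G=G\times\g^*$ and $T^*M=M\times\g^*$ by left translations, and set
$$
H(\xi)=\frac12\sum_{i=1}^r\xi(X_i)^2,\qquad X_\xi=\sum_{i=1}^r\xi(X_i)X_i,\qquad \xi\in\g^* .
$$
The normal Hamiltonian system is
\begin{equation}\label{ham}
\dot g=gX_\xi,\qquad \dot\xi=\xi\circ\ad X_\xi .
\end{equation}
The second equation is the \emph{Euler equation}. The solution with initial value $(\Id,\xi)$ exists for all $t$; we denote it by $(g_t(\xi),\f_t(\xi))$. Put
$$
C=\{\xi\in\g^*\mid H(\xi)=1/2\}\cong S^{r-1}\times\R^{n-r},\qquad \Sigma=M\times C .
$$
These are connected analytic manifolds, and the flow on $\Sigma$ is
$$
\Phi_t(q,\xi)=(q\,g_t(\xi),\f_t(\xi)).
$$
The left action of $G$ on $T^*G$ is generated by the momenta
\begin{equation}\label{mom}
J_Y(g,\xi)=\xi(\Ad_{g^{-1}}Y),\qquad Y\in\g .
\end{equation}
They Poisson commute with all functions of $\xi$, but in general do not descend to $T^*M$.

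\begin{definition}
A Borel map $F:\Sigma\to\R^k$ is an \emph{integral} if for each $t$ one has $F\circ\Phi_t=F$ almost everywhere (a.e.). Let $L\supset\Gamma$ be a closed subgroup of $G$. We call $F$ \emph{$L$-invariant} if it coincides a.e.\ with the pullback of a map on $(L\backslash G)\times C$. We call $F$ \emph{left-invariant} if it is $G$-invariant, that is, depends only on $\xi$.
\end{definition}

For continuous $F$ this is the usual notion of an integral, and $L$-invariance means that $F(\Gamma lg,\xi)=F(\Gamma g,\xi)$ for all $l\in L$.

\subsection{Two subgroups}

Let $\n\subset\g$ be the intersection of the kernels of all Lie algebra homomorphisms $\g\to\mathfrak u(j)$, $j\in\N$. Let $N$ be the corresponding connected normal subgroup, and put
$$
L_1=\overline{\Gamma N}.
$$
If $\g$ is solvable, then $\n=[\g,\g]$. If $\g$ is semisimple without compact factors, or $\g=\mathfrak{sl}(j,\R)\ltimes\R^j$ with $j\ge2$, then $\n=\g$.

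Now let $G$ be solvable. By Lie's theorem, $\Ad G$ is triangular in a basis of $\g\otimes\C$. Denote the diagonal entries by $\lambda_1,\dots,\lambda_n:G\to\C^*$. Let $\cX$ be the group of unitary characters of $G$ generated by the $\lambda_j/|\lambda_j|$, and put
$$
L_2=\bigcap\{\ker\chi\mid \chi\in\cX,\ \chi|_\Gamma=1\}\supset L_1 .
$$
A solvable group is \emph{completely solvable} if all the $\lambda_j$ are real. Nilpotent groups and the group $\operatorname{Sol}$ are examples.

\subsection{Quasianalytic and tame functions}

Take a sequence $1=m_0\le m_1\le\dots$ with $m_j^2\le m_{j-1}m_{j+1}$. Its \emph{Denjoy--Carleman class} $\cQ$ consists of the smooth functions that satisfy, locally in analytic charts,
$$
|\partial^\alpha f|\le c^{|\alpha|+1}\,|\alpha|!\,m_{|\alpha|}\qquad\text{for some $c>0$ and all }\alpha .
$$
This class is an algebra, contains the analytic functions, and is stable under composition with analytic maps. It is \emph{quasianalytic} if its functions on a connected domain are determined by their Taylor series at one point. By the Denjoy--Carleman theorem this happens exactly when $\sum m_j/((j+1)m_{j+1})=\infty$. See \cite{BM} for these facts. The choice $m_j=1$ gives the analytic functions. The choice $m_j=(j!)^{s-1}$, $s>1$, gives the Gevrey classes, which are not quasianalytic.

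\begin{definition}
A function on an analytic manifold is \emph{quasimeromorphic} if, for a fixed quasianalytic class $\cQ$, it coincides a.e.\ near each point with a quotient $f_1/f_2$, where $f_1,f_2\in\cQ$ and $f_2\ne0$ a.e.
\end{definition}

Analytic, meromorphic and quasianalytic functions are quasimeromorphic. A nonzero quasianalytic function on a connected domain has a nonzero derivative of some order at each point. Its zeros therefore lie on countably many smooth hypersurfaces. This gives the following uniqueness property.

\begin{itemize}
\item[(U)] A quasimeromorphic function on a connected manifold is either zero a.e.\ or nonzero a.e.
\end{itemize}

For instance, a meromorphic function $F$ with $\vec HF=0$ off its poles is an integral in our sense, since $F\circ\Phi_t-F$ vanishes on an open set for small $t$.

\begin{definition}
Fix an o-minimal structure on the real field that contains the restricted analytic functions \cite{vdD, DM}. A map from an analytic manifold to $\R^k$ is \emph{tame} if its restriction to every compact coordinate box is definable in this structure.
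\end{definition}

Tameness is a local property, and it is preserved by composition with analytic maps. Adding the function $\exp$ to an o-minimal structure preserves o-minimality \cite{Sp}, so we assume that $\exp$ is definable. We use the following standard facts \cite{vdD}.

\begin{itemize}
\item[(O1)] A definable function of one variable has finitely many discontinuities, and their number is bounded in any definable family. In particular, a definable function with values in $\{0,\pm1\}$ has one-sided limits everywhere, including at $+\infty$.
\item[(O2)] A pointwise limit of a definable one-parameter family of functions is definable.
\item[(O3)] Definable sets are Borel, and a definable set of positive measure has an interior point.
\end{itemize}

Rolin, Speissegger and Wilkie \cite{RSW} proved that the restrictions to compact boxes of the functions of a quasianalytic class $\cQ$ generate an o-minimal structure. Hence a quasimeromorphic function is a.e.\ equal to a tame one. Indeed, take a locally finite sequence of compact boxes that cover the manifold, with a representation $f_1/f_2$ near each box. At each point use the first box containing it, and assign the value $0$ where $f_2=0$. We always choose such a tame representative. Functions considered together are assumed to belong to the same class $\cQ$ or the same o-minimal structure.

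\section{Integrals of the normal Hamiltonian flow on $T^*M$}\label{sec:main}

The theorems below hold for every lattice $\Gamma$ and every frame $X_1,\dots,X_r$ as in Sec.~\ref{sec:SR}.

\begin{theorem}\label{th:main}
Let $F$ be a quasimeromorphic integral on $\Sigma$.

1) The integral $F$ is $L_1$-invariant.

2) If $G$ is solvable, then $F$ is $L_2$-invariant.

3) The integral $F$ is left-invariant, and thus is an integral of the Euler equation on $C$, in each of the following cases:
\begin{itemize}
\item[(a)] $G$ is nilpotent or, more generally, completely solvable;
\item[(b)] $G$ is solvable and $\Ad\Gamma$ is Zariski dense in $\Ad G$;
\item[(c)] $\Gamma N$ is dense in $G$; for example, $G$ is semisimple without compact factors.
\end{itemize}
\end{theorem}

\begin{remark}
Statement 5) of \cite[Theorem 7.5]{GS} is case (a) for the manifold of Sec.~\ref{sec:ex} and analytic $F$. In cases (a)--(c) the theorem also shows that all Killing tensors on $M$ of a left-invariant Riemannian metric are left-invariant.
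\end{remark}

Extend functions from $\Sigma$ to $\{H>0\}$ by homogeneity of degree zero in $\xi$. Real-valued integrals $F_1,\dots,F_k$ are \emph{independent and in involution} if, on an open dense subset of $\Sigma$, they are $C^1$, their differentials are linearly independent, and their Poisson brackets vanish. The flow is \emph{Liouville integrable} on $\Sigma$ if there are $k=n-1$ such integrals. We require neither compactness of their levels nor completeness of their flows.

For a Lie algebra $\fl$, let $2\delta(\fl)$ be the maximal rank of the form $(Y,Y')\mapsto\eta([Y,Y'])$ over $\eta\in\fl^*$. This is the dimension of a generic coadjoint orbit. It vanishes only for Abelian $\fl$.

\begin{theorem}\label{th:inv}
Let $F_1,\dots,F_k$ be tame integrals on $\Sigma$ that are independent and in involution.

1) One has $k\le n-1-\delta(\n)$.

2) If $G$ is nilpotent, then $k\le n-1-\delta(\g)$.

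3) If the $F_i$ are quasimeromorphic and one of conditions (a)--(c) holds, then $k\le n-1-\delta(\g)$.

In particular, in the settings of 2) and 3), the flow is Liouville integrable with integrals of the indicated class if and only if $G$ is Abelian.
\end{theorem}

\begin{theorem}\label{th:sharp}
Let $G$ be simply connected and nilpotent, and let the center of $\g$ be a line $\R Z$. Put $S_0=\Sigma\cap\{\xi(Z)=0\}$, and let $\cQ$ be a Denjoy--Carleman class.

1) All integrals of class $\cQ$ on $\Sigma$ are left-invariant if and only if $\cQ$ is quasianalytic.

2) Let, in addition, $\delta(\g)=1$. Then the flow is Liouville integrable on $\Sigma\setminus S_0$ with analytic integrals. It is Liouville integrable on all of $\Sigma$ with integrals of class $\cQ$ if and only if $\cQ$ is not quasianalytic.
\end{theorem}

Statement 1) covers all Heisenberg groups, all filiform groups, and the groups of unipotent triangular matrices of size at least $3$. Statement 2) covers the 3D Heisenberg group, the Engel group, and the model filiform groups of every step.

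To prove Theorems \ref{th:main} and \ref{th:inv}, we replace the values of $F(\cdot,\xi)$ by their ranks along the fibers of $M\to L\backslash G$. This gives vectors $u_\xi\in L^2(M)$, on which the flow acts through $\rho$. If $F$ is quasimeromorphic and not $L$-invariant, these vectors stay away from zero, however small the variation of $F$ may be. Tameness then produces a finite-dimensional subrepresentation, or an eigenvector, in a subspace of $L^2(M)$ where none can exist.

Theorem \ref{th:main} is proved in Secs.~\ref{sec:general} and \ref{sec:solv}. Theorems \ref{th:inv} and \ref{th:sharp} are proved in Secs.~\ref{sec:inv} and \ref{sec:sharp} respectively.

\section{Rank functions of an integral}\label{sec:rank}

Fix a closed subgroup $L\supset\Gamma$ and a tame integral $F:\Sigma\to\R^k$. The set $M_L=\Gamma\backslash L$ is a closed analytic submanifold of $M$. It carries an $L$-invariant probability measure $\nu$ \cite[Lemma 1.6]{Ra}. The fibers of $M\to L\backslash G$ are the sets $M_Lg$, and
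$$
(P_Lf)(\Gamma g)=\int_{M_L}f(yg)\,d\nu(y)
$$
is the orthogonal projection of $L^2(M)$ onto $L^2(L\backslash G)$. It preserves integrals over $M$. Its kernel $\cH_L$ is $\rho$-invariant. Choose a Borel fundamental domain $D\subset G$ for $\Gamma$, and normalize the Haar measure so that $D$ has measure $1$.

For $v\in\R^k$, let $\sgn v$ be the sign of the first nonzero coordinate, and let $\sgn 0=0$. For $\xi\in C$, $g\in G$, $y\in M_L$ set
$$
\sigma_\xi(g,y)=\sgn\bigl(F(\Gamma g,\xi)-F(yg,\xi)\bigr),
$$
$$
u_\xi(\Gamma g)=\int_{M_L}\sigma_\xi(g,y)\,d\nu(y),\qquad
w(\xi)=\int_{D\times M_L}|\sigma_\xi|\,dg\,d\nu .
$$
The function $\sigma$ is tame on $G\times M_L\times C$. The \emph{rank function} $u_\xi$ is well defined on $M$ by invariance of $\nu$, and $|u_\xi|\le1$.

\begin{lemma}\label{lem:rank}
1) For every $\xi\in C$ one has $u_\xi\in\cH_L$ and $3\|u_\xi\|^2\ge w(\xi)$.

2) For every $t\in\R$,
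\begin{equation}\label{equiv}
u_\xi=\rho(g_t(\xi))\,u_{\f_t(\xi)}\qquad\text{for a.e. }\xi\in C .
\end{equation}

3) For every compact $K\subset C$, the set $\{u_\xi\mid\xi\in K\}$ is precompact in $L^2(M)$.
\end{lemma}

\begin{proof}
1) Fix $g$ and $\xi$, and put $f(y)=F(yg,\xi)$. By invariance of $\nu$,
$$
u_\xi(y'g)=\int\sgn(f(y')-f(y))\,d\nu(y),\qquad y'\in M_L .
$$
The integrand is antisymmetric in $y,y'$, so $P_Lu_\xi=0$.

For three vectors $v_1,v_2,v_3$ write $s_{ij}=\sgn(v_i-v_j)$. The sum $s_{12}s_{13}+s_{21}s_{23}+s_{31}s_{32}$ equals $0$ if all three vectors coincide, and equals $1$ otherwise. Apply this to $v_i=f(y_i)$ and integrate over $M_L^3$. We get
$$
3\int u_\xi(y'g)^2\,d\nu(y')\ \ge\ (\nu\times\nu)\{(y',y)\mid f(y')\ne f(y)\}.
$$
The right-hand side is the image under $P_L$ of the function $\Gamma g\mapsto\int|\sigma_\xi(g,y)|\,d\nu(y)$. Integration over $g\in D$ gives the inequality.

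2) By Fubini's theorem, for a.e.\ $\xi$ one has $F(q,\xi)=F(qg_t(\xi),\f_t(\xi))$ for a.e.\ $q$. The map $(g,y)\mapsto yg$ is a submersion onto $M$. Hence for these $\xi$ one has $\sigma_\xi(g,y)=\sigma_{\f_t(\xi)}(gg_t(\xi),y)$ for a.e.\ $(g,y)$. Integrate over $y$.

3) We may assume that $K$ is a coordinate box. Restrict $\sigma_\xi$ to a compact coordinate box in $G\times M_L$ and extend it by zero. By (O1), the number of its discontinuities on a line parallel to a coordinate axis is bounded, uniformly in the line and in $\xi\in K$. So a shift by $h$ along an axis changes this function by $O(|h|)$ in $L^1$, uniformly in $\xi$. By the Kolmogorov--Riesz criterion, the family is precompact in $L^1$ of the box.

Cover $G\times M_L$ by countably many boxes. A diagonal argument shows that every sequence $\sigma_{\xi_j}$ with $\xi_j\in K$ has a subsequence converging a.e. By dominated convergence it converges in $L^2(D\times M_L)$. Then the corresponding $u_{\xi_j}$ converge in $L^2(M)$.
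\end{proof}

\begin{definition}
The integral $F$ \emph{separates along $L$} if $\operatorname{ess\,inf}_C w>0$.
\end{definition}

In this case Lemma \ref{lem:rank} provides $c>0$ such that
\begin{equation}\label{lower}
\|u_\xi\|^2\ge c\qquad\text{for a.e. }\xi\in C .
\end{equation}

\begin{lemma}\label{lem:nonsep}
Suppose that $F$ does not separate along $L$.

1) There is a nonempty open set in $G\times C$ on which the lift of $F$ is locally constant along the orbits of the left action of $L$.

2) If $F$ is real-valued and quasimeromorphic, then it is $L$-invariant.
\end{lemma}

\begin{proof}
1) One has $w<1$ on a set of positive measure. Therefore the set
$$
\{(l,g,\xi)\in L\times G\times C\mid F(\Gamma lg,\xi)=F(\Gamma g,\xi)\}
$$
has positive measure. By (O3) it contains a product of nonempty open sets $O_1\subset L$ and $O_2\subset G\times C$. For any $l\in O_1$, the set $lO_2$ has the required property.

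2) The function $F(\Gamma g,\xi)-F(yg,\xi)$ is a difference of pullbacks of $F$ by analytic submersions, so it is quasimeromorphic. The connected components of $G\times M_L\times C$ are the products $G\times M'\times C$, where $M'$ is a component of $M_L$. By (U), the function $|\sigma|$ is a.e.\ constant on each of them. Hence $w$ is a.e.\ constant on $C$, and by assumption this constant is zero. So $\sigma=0$ a.e. It follows that $\arctan F(\cdot,\xi)=P_L\arctan F(\cdot,\xi)$ for a.e.\ $\xi$, and $F$ is $L$-invariant.
\end{proof}

\section{Integrals on quotients of arbitrary Lie groups}\label{sec:general}

\subsection{Normal geodesics with bounded end covectors}

For $r<n$ the cylinder $C$ is not compact, and length minimizers may be abnormal. The next lemma removes both difficulties at the cost of a bounded displacement of the endpoints. Making a minimizer normal by a smooth penalty on an endpoint is a known device, see Rifford and Tr\'elat \cite{RT}. Here we penalize both ends and keep the penalty independent of the length.

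\begin{lemma}\label{lem:geod}
There is a compact set $K\subset C$ with the following property. For every $g\in G$ there exist $\xi\in K$ and $T\ge0$ such that
$$
\f_T(\xi)\in K,\qquad g_T(\xi)\in B_1\,g\,B_1 .
$$
\end{lemma}

\begin{proof}
Choose a smooth function $\psi\ge0$ on $G$ such that $\psi(\Id)=0$ and $\psi>2$ on the sphere $\{d(\Id,\cdot)=1\}$. Regard its differentials $d_x\psi$ as elements of $\g^*$ by left translation. Let $K\subset C$ be a nonempty compact set containing $C\cap\{\pm d_x\psi\mid x\in B_1\}$.

If $d(\Id,g)\le2$, then $g\in B_1B_1$. So $\Id\in B_1gB_1$, and we take $T=0$.

Let $d(\Id,g)>2$. The function
$$
\Psi(x,x')=d(x,gx')+\psi(x)+\psi(x')
$$
attains its minimum on $B_1\times B_1$ at some point $(x_0,x_1)$. If $x$ or $x'$ lies on the unit sphere, the triangle inequality gives $\Psi(x,x')>d(\Id,g)=\Psi(\Id,\Id)$. Hence $x_0$ and $x_1$ lie in the open unit ball. Put $T=d(x_0,gx_1)>0$, and let $\gamma_0:[0,T]\to G$ be a unit speed minimizer from $x_0$ to $gx_1$.

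Consider all trajectories $\dot\gamma=\sum v_iX_i(\gamma)$ on $[0,T]$, with bounded measurable controls, for which $\gamma(0)$ and $g^{-1}\gamma(T)$ lie in the open unit ball. Since $|v|^2/2\ge|v|-1/2$, one has
$$
\frac12\int_0^T|v|^2dt+\psi(\gamma(0))+\psi(g^{-1}\gamma(T))\ \ge\ \Psi(x_0,x_1)-\frac T2 ,
$$
and equality holds for $\gamma_0$. So $\gamma_0$ solves a Bolza problem whose endpoints are locally free.

The Pontryagin maximum principle with transversality conditions \cite[Ch.~22]{Cl} gives a multiplier $\varepsilon\in\{0,1\}$ and a solution $\xi(t)\in\g^*$ of the linear adjoint equation, not both zero, such that
$$
\xi(0)=\varepsilon\, d_{x_0}\psi,\qquad \xi(T)=-\varepsilon\, d_{x_1}\psi ,
$$
and the control maximizes $\sum v_i\,\xi(t)(X_i)-\varepsilon|v|^2/2$. If $\varepsilon=0$, then $\xi(t)\equiv0$, which is excluded. Thus $\varepsilon=1$, $v_i(t)=\xi(t)(X_i)$, and $(\gamma_0(t),\xi(t))$ solves \eqref{ham}. Since $|v|=1$, we have $\xi(t)\in C$. Therefore $\xi(0),\xi(T)\in K$ and $g_T(\xi(0))=x_0^{-1}gx_1$.
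\end{proof}

\subsection{Finite-dimensional subrepresentations. Proof of Statement 1) of Theorem \ref{th:main}}

The following lemma is a form of the classical characterization of weakly mixing representations, see \cite{BR}. We include its short proof.

\begin{lemma}\label{lem:wm}
Let $\rho$ be a unitary representation of $G$ on a Hilbert space $\cH$, let $E\subset\cH$ be compact, and let $c>0$. Suppose that for every $g\in G$ there are $v,v'\in E$ with $|\langle\rho(g)v,v'\rangle|\ge c$. Then $\cH$ has a nonzero finite-dimensional invariant subspace.
\end{lemma}

\begin{proof}
Take a sufficiently fine finite net $\{v_i\}$ in $E$, and put $S=\sum_i\langle\cdot,v_i\rangle v_i$. Then
$$
\operatorname{tr}\bigl(\rho(g)S\rho(g)^{-1}S\bigr)=\sum_{i,j}|\langle\rho(g)v_i,v_j\rangle|^2\ge\frac{c^2}{4}\qquad\text{for all } g\in G.
$$
So the closed convex hull of the operators $\rho(g)S\rho(g)^{-1}$, in the space of self-adjoint Hilbert--Schmidt operators, does not contain $0$. Its unique element of least norm is a nonzero compact self-adjoint operator commuting with $\rho(G)$. An eigenspace of this operator with nonzero eigenvalue is the required subspace.
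\end{proof}

\begin{proposition}\label{prop:L1}
No tame integral separates along $L_1$.
\end{proposition}

\begin{proof}
Suppose the contrary, so that \eqref{lower} holds with $L=L_1$. Let $K'\subset C$ be a compact neighborhood of the set $K$ from Lemma \ref{lem:geod}. By Lemma \ref{lem:rank} and strong continuity of $\rho$, the set
$$
E=\rho(B_2)\,\overline{\{u_\xi\mid\xi\in K'\}}\subset\cH_{L_1}
$$
is compact.

Given $g\in G$, take $\xi$ and $T$ from Lemma \ref{lem:geod}. Every $\xi'\in C$ close to $\xi$ satisfies $\xi',\f_T(\xi')\in K'$ and $g_T(\xi')=x^{-1}gx'$ for some $x,x'\in B_2$. Choose such a $\xi'$ at which \eqref{lower} holds and \eqref{equiv} holds with $t=T$. Then
$$
c\le\|u_{\xi'}\|^2=\bigl\langle\rho(g)\,\rho(x')u_{\f_T(\xi')},\ \rho(x)u_{\xi'}\bigr\rangle .
$$
By Lemma \ref{lem:wm}, there is a finite-dimensional invariant subspace $0\ne V\subset\cH_{L_1}$.

The representation on $V$ is continuous, hence smooth. So $V$ consists of smooth vectors, which are smooth functions on $M$. By the definition of $\n$, the group $N$ acts trivially on $V$. Since $N$ is normal, for $f\in V$ and $x\in N$ we get
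$$
f(\Gamma xg)=f(\Gamma g\cdot g^{-1}xg)=f(\Gamma g).
$$
Thus the lift of $f$ to $G$ is invariant under left translations by $\Gamma$ and $N$, and by continuity under $L_1$. Hence $f=P_{L_1}f=0$, a contradiction.
\end{proof}

Statement 1) of Theorem \ref{th:main} follows from Proposition \ref{prop:L1} and Lemma \ref{lem:nonsep}.

\section{Integrals on nil-manifolds and solv-manifolds}\label{sec:solv}

\subsection{Rank functions near geodesics-lines}

Let $\xi_0\in C$ vanish on $[\g,\g]$, and put $X=X_{\xi_0}$. Then $\f_t(\xi_0)=\xi_0$ and $g_t(\xi_0)=\exp tX$. These solutions generalize the geodesics-lines, whose density is the starting point of the proof in \cite{GS}. We linearize the flow along them, in the spirit of Poincar\'e and Ziglin \cite{Zi}. The leading Taylor term of the integral is replaced here by a limit of rank functions.

\begin{lemma}\label{lem:blow}
Let a tame integral separate along $L$, and let $\cH\subset L^2(M)$ be a closed subspace containing $u_\xi$ for a.e.\ $\xi$. Let $\xi_0$ and $X$ be as above. Then there are $v\in\cH\setminus\{0\}$ and an integer linear combination $\omega$ of the imaginary parts of the eigenvalues of $\ad X$ such that
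$$
\rho(\exp tX)v=e^{i\omega t}v\qquad\text{for all } t\in\R .
$$
\end{lemma}

\begin{proof}
Put $\Pi=T_{\xi_0}C=\{\eta\in\g^*\mid\eta(X)=0\}$. The map
$$
\kappa:\Pi\to C,\qquad \kappa(\eta)=\frac{\xi_0+\eta}{\sqrt{1+2H(\eta)}},
$$
parametrizes a neighborhood of $\xi_0$ analytically, and its differential at $0$ is the identity. Since $\xi_0$ vanishes on $[\g,\g]$, the linearization of the Euler equation at $\xi_0$ is
$$
A:\Pi\to\Pi,\qquad A\eta=\eta\circ\ad X+\xi_0\circ\ad X_\eta=\eta\circ\ad X .
$$
So the eigenvalues of $A$ are among those of $\ad X$.

\smallskip
\emph{Step 1: radial limits.} For $s>0$ put $U_s(\eta)=u_{\kappa(s\eta)}$. By (O1), the limit
$$
\sigma^0(g,y,\eta)=\lim_{s\to0+}\sigma_{\kappa(s\eta)}(g,y)
$$
exists for all $g,y,\eta$. For fixed $(g,y)$, it involves only the restriction of $\xi\mapsto\sigma_\xi(g,y)$ to a box around $\xi_0$. By (O2), it is therefore a definable function of $\eta$ on the whole of $\Pi$. By dominated convergence, $U_s(\eta)\to U(\eta)$ in $L^2(M)$ for every $\eta$, where
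\begin{equation}\label{Udef}
U(\eta)(\Gamma g)=\int\sigma^0(g,y,\eta)\,d\nu(y).
\end{equation}
Taking $s=1/j$, $j\in\N$, we see that $U$ is Borel, and that $U(\eta)\in\cH$ and $\|U(\eta)\|^2\ge c$ for a.e.\ $\eta$.

\smallskip
\emph{Step 2: the linearized relation.} We claim that for every $t$,
\begin{equation}\label{lin}
U(\eta)=\rho(\exp tX)\,U(e^{tA}\eta)\qquad\text{for a.e. }\eta\in\Pi .
\end{equation}
Fix $t$ and a closed ball $\Omega\subset\Pi$. For small $s$, the map $\Theta_s(\eta)=s^{-1}\kappa^{-1}(\f_t(\kappa(s\eta)))$ is defined on $\Omega$, and $\Theta_s\to e^{tA}$ in $C^1(\Omega)$. These maps are injective, their Jacobians are uniformly bounded below, and their images lie in a fixed ball $\Omega'$. So the operators of composition with $\Theta_s$, from $L^1(\Omega';L^2(M))$ to $L^1(\Omega;L^2(M))$, are uniformly bounded. They converge strongly to composition with $e^{tA}$, because they do so on continuous maps.

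Since $U_s\to U$ in $L^1(\Omega';L^2(M))$, it follows that $U_s\circ\Theta_s\to U\circ e^{tA}$ in $L^1(\Omega;L^2(M))$. Along a sequence $s_j\to0$ the convergence holds a.e. By \eqref{equiv}, for each small $s$,
$$
U_s(\eta)=\rho\bigl(g_t(\kappa(s\eta))\bigr)\,U_s(\Theta_s(\eta))\qquad\text{for a.e. }\eta\in\Omega .
$$
Here $g_t(\kappa(s\eta))\to\exp tX$. Passing to the limit along $s_j$ gives \eqref{lin}.

\smallskip
\emph{Step 3: removing the part with real spectrum.} The real Jordan decomposition gives $A=A_e+A_r$ with commuting summands. The operator $A_e$ is semisimple, with eigenvalues $i\operatorname{Im}\lambda$, where $\lambda$ runs over the eigenvalues of $A$. The operator $A_r$ has real spectrum.

The entries of $e^{\tau A_r}$ are sums of products of polynomials and real exponentials in $\tau$, so they are definable on $\R$. By (O1), the function $\sigma^0(g,y,e^{\tau A_r}\eta)$ has a limit as $\tau\to+\infty$, for all $g,y,\eta$. By \eqref{Udef} and dominated convergence, the limit
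$$
W(\eta)=\lim_{\tau\to+\infty}U(e^{\tau A_r}\eta)
$$
exists in $L^2(M)$ for every $\eta$. Taking $\tau\in\N$, we see that $W$ is bounded and Borel, and that $W(\eta)\in\cH$ and $\|W(\eta)\|^2\ge c$ for a.e.\ $\eta$.

Replace $\eta$ by $e^{jA_r}\eta$ in \eqref{lin} and let $j\to\infty$ through $\N$. Since $e^{tA}e^{jA_r}=e^{(j+t)A_r}e^{tA_e}$, we obtain for every $t$
\begin{equation}\label{ell}
W(\eta)=\rho(\exp tX)\,W(e^{tA_e}\eta)\qquad\text{for a.e. }\eta .
\end{equation}

\smallskip
\emph{Step 4: the eigenvector.} Choose a Euclidean structure on $\Pi$ for which $A_e$ is skew-symmetric, and let $\Omega$ be its unit ball. Monomials in the complex eigencoordinates of $A_e$ span a dense subspace of $L^2(\Omega)$. Since $W\neq0$ a.e., for one such monomial $p$ we have
$$
v=\int_\Omega p(\eta)W(\eta)\,d\eta\in\cH\setminus\{0\}.
$$
Moreover, $p(e^{tA_e}\eta)=e^{i\omega t}p(\eta)$ with $\omega$ of the required form. The map $e^{tA_e}$ preserves $\Omega$ and the volume. Hence \eqref{ell} yields
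$$
\rho(\exp tX)v=\int_\Omega p(e^{tA_e}\eta)\,\rho(\exp tX)W(e^{tA_e}\eta)\,d\eta=e^{i\omega t}v .
$$
The lemma is proved.
\end{proof}

\subsection{Resonances. Proof of Statements 2) and 3) of Theorem \ref{th:main}}

Let $G$ be solvable. Then $L_1$ contains the commutator subgroup. So $\mathbb T=L_1\backslash G$ is a connected Abelian Lie group of finite Haar measure, that is, a torus. Its characters are the unitary characters of $G$ that are trivial on $\Gamma$. Together with $\cX$ they generate a countable group, which we denote by $\cX'$.

\begin{lemma}\label{lem:xi0}
There is $\xi_0\in C$ vanishing on $[\g,\g]$ such that no nontrivial $\chi\in\cX'$ is trivial on $\exp(\R X_{\xi_0})$.
\end{lemma}

\begin{proof}
The annihilator $\mathfrak a\subset\g^*$ of $[\g,\g]$ is nonzero. The images of the $X_i$ span $\g/[\g,\g]$, since the $X_i$ generate $\g$. Hence $(\eta,\xi)\mapsto\eta(X_\xi)=\sum\eta(X_i)\xi(X_i)$ is an inner product on $\mathfrak a$, with unit sphere $\mathfrak a\cap C$. Each nontrivial $\chi\in\cX'$ has differential $i\eta_\chi$ with $\eta_\chi\in\mathfrak a\setminus\{0\}$. Take a unit vector $\xi_0$ that is orthogonal to none of these countably many vectors.
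\end{proof}

Fix such a $\xi_0$ and put $X=X_{\xi_0}$.

\begin{proposition}\label{prop:nil}
If $G$ is nilpotent, then no tame integral separates along $G$.
\end{proposition}

\begin{proof}
Suppose the contrary. All eigenvalues of $\ad X$ are zero. Lemma \ref{lem:blow} with $\cH=\cH_G$ therefore gives a nonzero function of zero mean that is invariant under the flow $q\mapsto q\exp tX$. By Green's theorem \cite[Ch.~V]{AGH}, such a flow on a compact nil-manifold is ergodic if the induced linear flow on $\mathbb T$ is ergodic. The latter holds by Lemma \ref{lem:xi0}. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Statement 2)]
Suppose that $F$ is not $L_2$-invariant. By Lemma \ref{lem:nonsep}, it separates along $L_2$. Let $u_\xi$ be its rank functions for $L=L_2$. By Statement 1), $F$ is $L_1$-invariant. The measure $\nu$ is also invariant under $L_1\subset L_2$. Hence for a.e.\ $\xi$,
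$$
u_\xi\in\cH:=L^2(\mathbb T)\cap\cH_{L_2}.
$$
Let $v$ and $\omega$ be given by Lemma \ref{lem:blow}. The eigenvalues of $\ad X$ are the numbers $d\lambda_j(X)$. So $e^{i\omega t}=\chi_0(\exp tX)$ for some $\chi_0\in\cX$.

There is a character $\chi$ of $\mathbb T$ with $\langle v,\chi\rangle\ne0$. Both $v$ and $\chi$ are eigenvectors of the unitary operators $\rho(\exp tX)$, so their eigenvalues agree: $\chi(\exp tX)=\chi_0(\exp tX)$ for all $t$. By Lemma \ref{lem:xi0}, $\chi=\chi_0$. Thus $\chi$ belongs to $\cX$ and is trivial on $\Gamma$, and so it is trivial on $L_2$. Then $\chi$ is orthogonal to $\cH_{L_2}$, which contains $v$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Statement 3)]
In case (a) all the $\lambda_j$ are positive, since $G$ is connected. So $\cX$ is trivial and $L_2=G$.

In case (b), write a character $\chi\in\cX$ as $\lambda/|\lambda|$, where $\lambda=\prod\lambda_j^{k_j}$, $k_j\in\Z$. The imaginary part of $\lambda(g)$ is a regular function of $\Ad_g$. If $\chi|_\Gamma=1$, this function vanishes on $\Ad\Gamma$, and hence on $\Ad G$. Then $\lambda>0$ by connectedness, and $\chi=1$. Again $L_2=G$.

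In case (c), where $G$ need not be solvable, $L_1=G$. It remains to apply Statements 1) and 2). Theorem \ref{th:main} is proved.
\end{proof}

\section{Integrals in involution. Proof of Theorem \ref{th:inv}}\label{sec:inv}

Put $F=(F_1,\dots,F_k)$. Let $\fl=\n$ in Statement 1), and $\fl=\g$ in Statements 2) and 3).

In Statement 1), $F$ does not separate along $L_1\supset N$, by Proposition \ref{prop:L1}. In Statements 2) and 3), it does not separate along $G$, by Proposition \ref{prop:nil} and Theorem \ref{th:main} respectively. Apply Lemma \ref{lem:nonsep} and shrink the open set that it provides. We get a nonempty open set $O\subset G\times C$ on which the $F_i$ are $C^1$, independent and in involution, and have zero derivatives along the generators of the left action of $\fl$. By continuity the $F_i$ are locally constant along the flow in $O$, so $\{H,F_i\}=0$ there.

At a point $(g,\xi)\in O$, the generators of the left action of $\fl$ span a subspace $V\cong\fl$ of the tangent space to $T^*G$. By \eqref{mom}, the symplectic form restricts to $V$, up to sign, as
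$$
(Y,Y')\mapsto\xi(\Ad_{g^{-1}}[Y,Y']).
$$
For fixed $g$, this form has rank $2\delta(\fl)$ for all $\xi$ outside a proper algebraic cone, and so for a dense set of $\xi\in C$. Choose such a point in $O$. Then $V$ contains a symplectic subspace $V_0$ of dimension $2\delta(\fl)$.

The differentials $dH,dF_1,\dots,dF_k$ vanish on $V_0$. Hence the vectors $\vec H,\vec F_1,\dots,\vec F_k$ lie in the skew-orthogonal complement of $V_0$, which is symplectic of dimension $2n-2\delta(\fl)$. They span an isotropic subspace of dimension $k+1$. Therefore $k+1\le n-\delta(\fl)$, which proves Statements 1)--3).

If $G$ is not Abelian, then $\delta(\g)\ge1$, so $k=n-1$ is impossible in 2) and 3). If $G$ is Abelian, then $r=n$, and $\xi(X_1),\dots,\xi(X_{n-1})$ are independent analytic integrals in involution. The theorem is proved. \qed

\section{Integrals that are not left-invariant}\label{sec:sharp}

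\subsection{Non-quasianalytic classes. Proof of Theorem \ref{th:sharp}}\label{sub:nonqa}

If $\cQ$ is quasianalytic, the assertions about $\cQ$ follow from Theorems \ref{th:main} and \ref{th:inv}. For the remaining assertions we follow Butler \cite{B99, B00}, who multiplied a periodic function of a ratio of momenta by a flat factor. What has to be added is the choice of this factor in a prescribed class.

The lattice $\Gamma$ meets each term of the upper central series of $G$ in a lattice of that term \cite[Ch.~II]{Ra}. So we can normalize $Z$ by $\Gamma\cap\exp(\R Z)=\exp(\Z Z)$, and find a noncentral $Y\in\g$ with $\exp Y\in\Gamma$ and $[\g,Y]=\R Z$. Then
$$
\Ad_{g^{-1}}Y=Y-a(g)Z ,
$$
where $a:G\to\R$ is a nonzero homomorphism. For $\gamma\in\Gamma$, the commutator $\gamma^{-1}\exp(Y)\gamma\exp(-Y)=\exp(-a(\gamma)Z)$ lies in $\Gamma$. Hence $a(\Gamma)\subset\Z$, and the function
$$
I=\cos\left(2\pi\frac{J_Y}{J_Z}\right)=\cos2\pi\left(a(g)-\frac{\xi(Y)}{\xi(Z)}\right)
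$$
descends to an analytic function on $T^*M\setminus\{\xi(Z)=0\}$. It Poisson commutes with all functions of $\xi$, in particular with $H$. Its differential along $M$ is nonzero on an open dense subset of $\Sigma$. For the Heisenberg 3D nil-manifold one recovers \eqref{IHeis}.

\begin{lemma}\label{lem:damp}
If $\cQ$ is not quasianalytic, there is a function $\beta>0$ on $\R\setminus\{0\}$ such that $\beta(\xi(Z))\,I$, extended by zero to $\{\xi(Z)=0\}$, is of class $\cQ$ on $T^*M$.
\end{lemma}

\begin{proof}
For an open set $O$ in a Euclidean space, let $\cB(O)$ be the space of smooth functions for which all the seminorms
$$
\sup_{x\in K,\ \alpha}\ \frac{|\partial^\alpha f(x)|}{\varepsilon^{|\alpha|}\,|\alpha|!\,m_{|\alpha|}},\qquad K\subset O\text{ compact},\quad\varepsilon>0,
$$
are finite. This is the Beurling class of the sequence $(m_j)$. It is a Fr\'echet space and an algebra, and it is contained in $\cQ$. Since $\cQ$ is not quasianalytic, $m_j^{1/j}\to\infty$, so $\cB(O)$ contains the analytic functions. Moreover, $\cB(\R)$ contains a nonzero function with compact support \cite[Sec.~4]{Ko}.

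By squaring, dilating and translating this function, we get nonnegative $\beta_j\in\cB(\R)$, $j\in\N$, with compact supports in $\R\setminus\{0\}$. We choose them so that the sets $\{\beta_j>0\}$ form a locally finite cover of $\R\setminus\{0\}$.

Identify $T^*G$ with $\R^{2n}$ by exponential coordinates. The functions $f_j=\beta_j(\xi(Z))\,I$ belong to $\cB(\R^{2n})$. Choose $c_j>0$ so small that the first $j$ members of a countable defining family of seminorms are at most $2^{-j}$ on $c_jf_j$. Then $\sum c_jf_j$ converges in $\cB(\R^{2n})$, and $\beta=\sum c_j\beta_j$ has the required property.
\end{proof}

Since $\xi(Z)$ is an integral, so is $\widetilde I=\beta(\xi(Z))\,I$. It is not left-invariant. This proves Statement 1).

Now let $\delta(\g)=1$. The rational invariants of the coadjoint action have transcendence degree $n-2$. Since the action is unipotent, they are quotients of polynomial invariants. So there are homogeneous polynomial Casimir functions $F_1,\dots,F_{n-2}$ with generically independent differentials.

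If $dH=X_\xi$ is a linear combination of these differentials at $\xi$, then $\xi\circ\ad X_\xi=0$. However,
$$
\xi([X_\xi,Y])=da(X_\xi)\,\xi(Z).
$$
This is a product of two nonzero linear forms in $\xi$, because the nonzero homomorphism $da$ cannot vanish on all the generators $X_i$. Hence $H,F_1,\dots,F_{n-2}$ are independent outside a proper algebraic cone, and $F_1,\dots,F_{n-2}$ are independent on an open dense subset of $C$.

These functions are constant along $M$, while $I$ and $\widetilde I$ have nonzero differentials along $M$ on an open dense subset of $\Sigma$. Adding $I$ gives $n-1$ independent analytic integrals in involution on $\Sigma\setminus S_0$. Adding $\widetilde I$ instead gives $n-1$ independent integrals in involution of class $\cQ$ on $\Sigma$. Theorem \ref{th:sharp} is proved. \qed

\begin{remark}
Theorem \ref{th:main} does not extend to all tame integrals. On the Heisenberg 3D nil-manifold, the integral equal to $e^{-1/(h_3-1)}I$ for $h_3>1$ and to zero otherwise is smooth and tame, but not left-invariant.
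\end{remark}

\subsection{Restrictions on the group}

The following two examples show that Statements 1) and 2) of Theorem \ref{th:main} cannot in general be strengthened to left-invariance.

Let $G=\C\rtimes\R$, where $s\in\R$ acts by multiplication by $e^{2\pi is}$, and let $\Gamma=\Z[i]\times\Z$. Then $L_1=L_2=\C\times\Z$. For $Y\in\C\setminus\{0\}$, the momentum $J_Y=\xi(e^{-2\pi is}Y)$ descends to $T^*M$. It is an analytic integral for every left-invariant structure, and it is invariant under no subgroup larger than $L_2$.

Conditions (a) and (c) cannot be combined by taking products. Let $G=\R_s\times\SL(3,\R)$ and $\Gamma=\Z\times\Lambda$, where $\Lambda$ is a lattice in $\SL(3,\R)$. Then $L_1=\Z\times\SL(3,\R)$. Choose $R\in\mathfrak{so}(3)$ and a nonzero $Y\in\mathfrak{so}(3)\otimes\C$ with $[R,Y]=2\pi iY$. Let $H_0$ be a positive definite $\SO(3)$-invariant quadratic form on $\mathfrak{sl}(3,\R)^*$, and consider the Riemannian Hamiltonian
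$$
H=H_0+\frac12\bigl(\xi(\partial_s)+\xi(R)\bigr)^2 .
$$
Equations \eqref{ham} give $\dot s=\xi(\partial_s)+\xi(R)$ and $\frac{d}{dt}\xi(Y)=2\pi i\,\dot s\,\xi(Y)$. So $\operatorname{Re}\bigl(e^{-2\pi is}\xi(Y)\bigr)$ is an analytic integral on $T^*M$. It is invariant under no subgroup larger than $L_1$.

\section{Conclusion}

The absence of additional analytic integrals found in \cite{GS} does not depend on the dimension, the step, or the explicit form of the geodesics. On all nil-manifolds, and on the other spaces listed in Statement 3) of Theorem \ref{th:main}, the analytic integrals on $\Sigma$ are exactly those of the Euler equation on $C$. On the Heisenberg 3D nil-manifold the flow is Liouville integrable on all of $\Sigma$ in every non-quasianalytic Denjoy--Carleman class, and is not Liouville integrable with quasimeromorphic or tame integrals.

Two questions are left open here. We do not determine the integrals of the Euler equation itself, which depend on the structure. We also give no criterion of analytic Liouville integrability when $\n$ is Abelian and none of conditions (a)--(c) holds.

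\end{document}
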